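# A LOG-STAR LAW FOR THE MULTINOMIAL APPROXIMATION TO THE MINIMAX EXPECTED MAXIMUM DEVIATION

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Dvoretzky, Kiefer and Wolfowitz [1] proved the asymptotic minimax character of the sample distribution function (d.f.) by replacing the estimation of a continuous d.f. with a multinomial problem having $k$ cells. This paper measures what is lost in that replacement when the risk is the expected maximum deviation. Let $\log^*k$ be the number of times $\log_2$ must be applied to $k$ to reach a value at most 1. For large sample size $n$, $k\ge n^2$ and $\log^*k\le n^{1/80}$, the two minimax risks differ by an amount between constant multiples of
$$n^{-1}(\log^*k)^{-24}\qquad\text{and}\qquad n^{-1}(\log^*k)^{-1/15}.$$
The exact power of $\log^*k$ is not determined.

Section 1 contains definitions. Lemma 4 of Section 2, which controls the sample near the point of maximum deviation of any invariant estimator, is used for both bounds. In Section 3 a differentially private algorithm is used to improve on the best invariant estimator, uniformly over densities bounded by $k$. Section 4 shows that no estimator can do much better. Section 5 deduces that, in the above range, the relative departure of the sample d.f. from minimax character on the classes of [1] lies between constant multiples of $n^{-1/2}(\log^*k)^{-24}$ and $n^{-1/2}\log n$. It also compares the results with earlier work.

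**1. Introduction and Preliminaries.** Let $\mathfrak F_c$ be the class of continuous d.f.'s, and $\mathfrak B_k$ the class of d.f.'s on $[0,1]$ with density at most $k$. Let $\mathfrak F_k$ consist of the d.f.'s on $[0,1]$ whose density is constant on each of $k$ equal cells. Apart from admitting empty cells, this is the class (3.3) of [1], on which all the a priori measures of that paper are placed. Clearly $\mathfrak F_k\subset\mathfrak B_k\subset\mathfrak F_c$.

An estimator $g$ is based on $n$ independent observations from $F$. It may be randomized and need not be a d.f.; we assume it jointly measurable in its argument and the observations. For a class $\mathfrak G$ put
$$r_n(\mathfrak G)=\inf_g\sup_{F\in\mathfrak G}E_F\sup_x|g(x)-F(x)|.$$
This corresponds to the weight function $W(r)=r$ in Section 4 of [1]. The letters $c,C$ denote positive absolute constants which may change from line to line, and $E[Y;A]$ means $E(Y1_A)$.

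Put $N=n+1$. Let $Z_1<\dots<Z_n$ be the ordered observations, $Z_0=-\infty$, $Z_N=\infty$, and
$$T_j=NF(Z_j),\qquad e_j=T_{j+1}-T_j .$$
We extend these sequences by $T_{j+N}=T_j+N$. An *invariant* estimator takes a constant value $\gamma_i/N$ on each gap $[Z_i,Z_{i+1})$. For such an estimator, $N$ times the maximum deviation is the largest, $M$, of the *terms*
$$A_i^+=\gamma_i-T_i,\qquad A_i^-=T_{i+1}-\gamma_i\qquad(0\le i\le n).$$
Write $\rho_n=N^{-1}\min_\gamma EM$. The minimizing estimator was studied in [2], and Yu and Phadia [3] proved that it is minimax, so that $\rho_n=r_n(\mathfrak F_c)$. Theorems 3 and 4 below give, for all sufficiently large $n$, $k\ge n^2$ and $m=\log^*k\le n^{1/80}$,
$$\frac{c}{n\,m^{24}}\le\rho_n-r_n(\mathfrak B_k)\le\rho_n-r_n(\mathfrak F_k)\le\frac{C}{n\,m^{1/15}}.\tag{1.1}$$

We need only one property of a minimizing $\gamma$, which exists because $EM$ is convex and tends to infinity with $|\gamma|$. Almost surely no two terms are equal, except possibly the constants $A_0^+$ and $A_n^-$. Breaking that tie with an independent coin, we obtain an index $\iota$ and a sign $\sigma=\pm1$ with $A_\iota^\sigma=M$.

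As the bias of the coin varies, the vector $(E[\sigma;\iota=i])_i$ traces a segment. The derivative of $EM$ in any direction is the largest inner product of that direction with a point of the segment. At a minimum these derivatives are nonnegative, so the segment contains the origin. We may therefore choose the coin so that
$$E[\sigma;\iota=i]=0\qquad(0\le i\le n).\tag{1.2}$$
Put $j^*=\iota$ if $\sigma=1$ and $j^*=\iota+1$ otherwise. Then $M=\sigma(\gamma_\iota-T_{j^*})$, and (1.2) gives
$$N\rho_n=-E\sigma T_{j^*}=E\sigma(\iota-T_{j^*}).\tag{1.3}$$

**2. Four Lemmas.** The first two lemmas are quoted. Lemma 1 is a weak form of the theorem of Cohen, Lyu, Nelson, Sarlós and Stemmer [4] on differentially private interior points; the earlier bound of [5] also suffices. Lemma 2 is due to Jakobsen ([6], Lemma 14 and Proposition 6).

LEMMA 1. *There is a constant $C_0$ such that, for $k'\ge2$ and $R\ge C_0(\log^*k')^2$, some randomized map $\mathcal M:\{1,\dots,k'\}^R\to\{1,\dots,k'\}$ has the following properties. For every $x$, $P\{\min x\le\mathcal M(x)\le\max x\}\ge9/10$. If $x$ and $x'$ differ in one coordinate, then for every set $B$,*
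$$P\{\mathcal M(x)\in B\}\le e\,P\{\mathcal M(x')\in B\}+R^{-2}.\tag{2.1}$$

By permuting its input at random we may take $\mathcal M$ symmetric.

LEMMA 2. *For $p\ge3$ and $0<\epsilon<1$ there are random positive integers $z_1<\dots<z_p$ such that the laws of any two subsequences of equal length are within $\epsilon$ in total variation. Moreover, $z_p$ never exceeds the result of applying $x\mapsto2^x$ successively $p-2$ times to $4\lceil p^2/\epsilon\rceil+6$.*

For the other two lemmas write
$$\omega_j(\ell)=\max_{|i|\le\ell}|T_{j+i}-T_j-i|,\qquad V_j(\ell)=T_{j+\ell}-T_{j-\ell}\le2\ell+2\omega_j(\ell).$$
The spacings are exchangeable, so the laws of these variables do not depend on $j$. For $p\ge2$,
$$E\,\omega_j(\ell)^p\le C_p\,\ell^{p/2}.\tag{2.2}$$
Indeed, $T_i=N\Gamma_i/\Gamma_N$, where the $\Gamma_i$ are partial sums of standard exponential variables, and $T$ is independent of $\Gamma_N$. Since $(\Gamma_N/N)(T_i-i)=\Gamma_i-i\Gamma_N/N$, (2.2) follows from Doob's inequality.

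For $\ell\le j\le N-\ell$, let $\Theta(j,\ell,\tau)$ be the transformation of $T$ which moves $T_j$ to $T_j+\tau$, is affine on $[T_{j-\ell},T_j]$ and on $[T_j,T_{j+\ell}]$, and fixes $T_i$ for $|i-j|\ge\ell$.

LEMMA 3. *If $\ell$ exceeds an absolute constant, $|\tau|\le\ell^{1/3}$, and $\omega_j(\ell)\le2\ell^{2/3}$ on a set $A$ of configurations, then $P(\Theta(j,\ell,\tau)A)\ge cP(A)$.*

PROOF. Condition on the fixed points and on the relative positions of the points inside the two intervals. Put $x=T_j-T_{j-\ell}$ and $y=T_{j+\ell}-T_j$. Then $x+y$ is fixed, $x$ has density proportional to $(xy)^{\ell-1}$, and $\Theta$ translates $x$ by $\tau$. On $A$,
$$\frac{(x+\tau)(y-\tau)}{xy}=1+\frac{\tau(y-x)-\tau^2}{xy}\ge1-\frac C\ell ,$$
which proves the lemma.

For $0\le j\le N$ let $a_j$ be the larger of the (at most two) terms containing $T_j$, and put $\Delta_j=M-a_j$.

LEMMA 4. *Let $\gamma$ be arbitrary and $2\le2\ell<N$. Let $f$ and $t$ be nonnegative functions of $2\ell$ variables, and let $f_j,t_j$ be their values at $(e_{j-\ell},\dots,e_{j+\ell-1})$. Then*
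$$\sum_{j=0}^NE[f_j;\Delta_j\le t_j]\le C\,E\big[f_0\,(t_0+V_0(\ell)+\ell)^3\big].\tag{2.3}$$

PROOF. Put $H(y)=\sum_jP\{\Delta_j\le y\}$. Replace the $2\ell$ spacings around $j$ by zero, rescale the others to have sum $N$, and call the resulting value of $\Delta_j$ by the name $\Delta_j'$. This variable is independent of the $2\ell$ spacings. No $T_i$ has moved by more than $V_j(\ell)$, so $|\Delta_j-\Delta_j'|\le2V_j(\ell)$. Since $P\{V_j(\ell)\le4\ell\}\ge\frac12$, we have $\sum_jP\{\Delta_j'\le y\}\le2H(y+8\ell)$. Consequently
$$\sum_jE[f_j;\Delta_j\le t_j]\le2E\big[f_0\,H(t_0+2V_0(\ell)+8\ell)\big].\tag{2.4}$$
It remains to bound the finite number $H^*=\sup_{y\ge1}H(y)/y^3$ by an absolute constant.

Let $y$ be a large integer, and now take $\ell=8y^3$. If $2\ell\ge N$, then $H(y)\le N+1\le17y^3$. Otherwise we divide $H(y)$ into three parts.

First, the indices with $j<\ell$ or $j>N-\ell$ contribute at most $2\ell$.

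Second, for any other $j$ consider the event $\{\Delta_j\le y,\ \omega_j(\ell)\le\ell^{2/3}\}$. Split it according to which term equals $a_j$, and apply $\Theta(j,\ell,\pm2y)$ with the sign which raises that term. Afterwards every maximizing point has index within $\ell$ of $j$. A configuration has this last property for at most $2\ell+1$ values of $j$. By Lemma 3, these events contribute at most $C\ell$.

Third, by (2.4), the events $\{\Delta_j\le y,\ \omega_j(\ell)>\ell^{2/3}\}$ contribute at most
$$2H^*E\big[(y+2V_0(\ell)+8\ell)^3;\ \omega_0(\ell)>\ell^{2/3}\big].$$
By (2.2) this is at most $H^*/2$ once $y$ exceeds an absolute constant.

Since $H$ is nondecreasing, it follows that $H(y)\le Cy^3+H^*/2$ for all real $y\ge1$. Hence $H^*\le2C$, completing the proof.

COROLLARY 2. *For $2\ell<N$, $P\{\omega_{j^*}(\ell)>\ell^{2/3}\}\le C/\ell$. For all $\ell\ge1$,*
$$E\,\omega_\iota(\ell)\le C\ell^{2/3}.\tag{2.5}$$

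For $2\ell<N$, apply (2.3) with $t=0$, taking for $f_j$ first $1\{\omega_j(\ell)>\ell^{2/3}\}$ and then $\omega_j(\ell)$ times this indicator, and use (2.2). For $2\ell\ge N$ use $\omega_{j^*}(\ell)\le2\omega_0(N)$. Finally, $\omega_\iota(\ell)\le2\omega_{j^*}(\ell+1)$.

**3. A uniform improvement on the best invariant estimator.** From now on $\gamma$ is a minimizer satisfying (1.2).

THEOREM 3. *If $n$ exceeds an absolute constant, $k\ge n^2$ and $m=\log^*k\le n^{1/80}$, there is an estimator $g$ such that*
$$E_F\sup_x|g(x)-F(x)|\le\rho_n-\frac{c}{n\,m^{24}}\qquad\text{for every }F\in\mathfrak B_k.$$

The idea is as follows. An invariant estimator is flat across a gap while $F$ rises. A small upward step inside the gap reduces the error at both ends, provided $F$ rises appreciably on each side of the step. The midpoint of the gap need not have this property. A point chosen by Lemma 1 is, with high probability, well separated in the scale of $F$ from the observations which produced it, and it is independent of the other observations.

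PROOF. Let $R=\lceil C_1m^2\rceil$, with $C_1$ a large absolute constant. Then $R$ is as large as we please, and $R^{36}\le N$ for large $n$. Put
$$K=100R,\qquad d=K^3,\qquad w=R^5,\qquad w'=w-w/R,\qquad L=R^{18}.$$

*The estimator.* Divide $[0,1]$ into $kN$ equal cells, each of which has $F$-measure at most $1/N$. Since $\log^*(kN)\le m+1$, Lemma 1 applies to the cell numbers of any set $G$ of $R$ observations. Let $\pi_G$ be the law of the midpoint $\lambda$ of the cell it returns.

Call $G$ a *group* if its largest and smallest ranks differ by at most $w$. Let $\pi_G'$ be the restriction of $\pi_G$ to those open gaps which lie between $\min G$ and $\max G$ and have neither endpoint in $G$. Define
$$\Lambda=\kappa\sum_{\text{groups }G}\pi_G',\qquad\kappa^{-1}=w\binom{w}{R-1},\qquad\Lambda_i=\Lambda(Z_i,Z_{i+1}).$$
At most $\kappa^{-1}$ groups straddle a given gap, so $\Lambda_i\le1$. For a number $0<\delta\le\frac13$ to be chosen, put
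$$Ng(x)=\gamma_i+\delta\{\Lambda(Z_i,x]-\Lambda(x,Z_{i+1})\},\qquad Z_i\le x<Z_{i+1}.\tag{3.1}$$

Let $U_j$ be the $\Lambda$-measure of the points $\lambda$ in the gaps adjoining $Z_j$ for which $|NF(\lambda)-T_j|\le2\delta$. Considering separately the cases $NF(x)\le T_i+2\delta$ and $NF(x)>T_i+2\delta$, we find that on the $i$th gap
$$N(g-F)\le A_i^+-\delta\Lambda_i+2\delta U_i .$$
Similarly $N(F-g)\le A_i^--\delta\Lambda_i+2\delta U_{i+1}$. Let $\Omega$ be the event that one term exceeds all the others by at least $\delta$. A term below $M-3\delta$ stays below $M-\delta$ after these changes. Therefore
$$N\sup|g-F|\le M-\delta\Lambda_\iota1_\Omega+2\delta\sum_jU_j1\{\Delta_j\le1\}.\tag{3.2}$$

*The last term of (3.2).* We have $U_0=U_N=0$. For other $j$, only groups which straddle $Z_j$ and do not contain it contribute to $U_j$. Given the other order statistics, these groups are fixed and have total weight at most 1, while $T_j$ is uniform on an interval of length $V_j(1)$. The conditional mean of $U_j$ is thus at most $4\delta/V_j(1)$.

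If $\Delta_j\le1$ for one position of $T_j$, then $\Delta_j\le1+V_j(1)$ for every position. Lemma 4 and the bound $E[1/V_0(1)]\le1$ now give
$$\sum_jE[U_j;\Delta_j\le1]\le\sum_jE\Big[\frac{4\delta}{V_j(1)};\ \Delta_j\le1+V_j(1)\Big]\le C\delta.\tag{3.3}$$

We shall prove that, whenever $\delta\le R^{-6}$,
$$E[\Lambda_\iota;\Omega]\ge cR^{-6}.\tag{3.4}$$
Taking $\delta$ to be a small multiple of $R^{-6}$, we then obtain $NE\sup|g-F|\le N\rho_n-cR^{-12}$ from (3.2) and (3.3). This is the theorem.

*Typical maxima.* Let $p_0=P\{\sqrt N\le j^*\le N-\sqrt N\}$. Theorem 4 of [1] gives $N\rho_n\ge c\sqrt N$. On the other hand, by (1.3), (2.2) and Schwarz's inequality,
$$N\rho_n\le1+E|T_{j^*}-j^*|\le CN^{1/4}+C\sqrt{Np_0}.$$
Hence $p_0\ge c$. Let $\eta<1$ be a small positive absolute constant. For $\sqrt N\le j\le N-\sqrt N$ consider the conditions

(a) $\Delta_j=0$ and $|T_j-j|\le\min(j,N-j)^{2/3}$;

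(b) $\omega_j(\ell)\le\ell^{2/3}$ for $\ell=d,\ 2w,\ L$;

(c) $e_{j-1}\ge\eta$ and $e_j\ge\eta$;

(d) $\Delta_i\ge4V_i(R)-K/2$ for every $i$.

The probability that $j^*$ lies in this range and violates one of the conditions can be made less than $p_0/2$. For (a), use (2.2) and sum over $j$. For (b), use Corollary 2. For (c), use Lemma 4 with $\ell=1$ and $\eta$ small. For (d), Lemma 4 gives the bound $CE[(5V_0(R)+R)^3;V_0(R)>K/8]$, which is small for large $R$ by (2.2).

Let $\mathcal E_j$ be the event that (a)–(d) hold and $M=A_j^+$. We may suppose that
$$\nu_0(B)=\sum_jP(\mathcal E_j,\ T_j\in B)$$
has total mass at least $p_0/4$. Otherwise the same is true with $M=A_{j-1}^-$, and we interchange left and right in what follows.

*Isolating and moving the maximum.* To a configuration in $\mathcal E_j$ apply first $\Theta(j,d,-K)$ and then $\Theta(j,L,-\tau)$, where $0\le\tau\le4w$. The result belongs to the event $\mathcal G_j$ defined by

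(a′) $|T_j-j|\le2\min(j,N-j)^{2/3}$;

(b′) $|T_{j\pm d}-T_j|\le2d$ and $\omega_j(2w)\le3w^{2/3}$;

(c′) $e_j\ge\eta$;

(d′) $A_j^+$ exceeds every other term by at least $R^{-6}$, and $A_j^+\ge a_i+V_i(R)+1$ when $|i-j|\ge d$.

Properties (a′)–(c′) follow directly from the sizes of the two displacements. To check (d′), note that the first map raises $A_j^+$ by $K$ and lowers $A_{j-1}^-$. By (b) and (c), it moves every other point by at most $K(1-\eta/2d)$, and $K\eta/2d\ge R^{-6}$. It fixes $T_i$ for $|i-j|\ge d$, so for those $i$ the margin is at least $4V_i(R)+K/2$ by (d). The second map moves no point farther than $T_j$, and so reduces no margin. Each map at most doubles any spacing. This proves (d′).

Lemma 3 applies to both maps. Thus $\nu(B)=\sum_jP(\mathcal G_j,\ T_j\in B)$ satisfies $\nu(B)\ge c\,\nu_0(B+K+\tau)$. Averaging over $\tau$, we get for every real $v$
$$\nu(v-\eta,v)\ge\frac cw\,\nu_0[v+K,\ v+K+3w].\tag{3.5}$$

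*Inserting a group.* Let $u=(u_1,\dots,u_R)$ be points of $[0,N]$ with diameter at most $w'$. Call $v$ *good* for $u$ if $\min u<v<\max u$ and $|v-u_i|>3d$ for all $i$. Fix such a pair, and form a configuration from $u$ and $n-R$ independent uniform points. We claim that
$$P\{u\text{ is a group},\ \Omega\text{ occurs},\ T_\iota<v<T_{\iota+1},\ T_\iota\notin u,\ T_{\iota+1}\notin u\}\ge\tfrac14\,\nu(v-\eta,v).\tag{3.6}$$

Let $R_1$ of the $u_i$ lie below $v$ and $R_2$ above. Let $x\in(v-\eta,v)$ satisfy the bound on $T_j$ in (a′). The density of $T_j$ at $x$ in the new configuration, divided by that in an ordinary sample, is at least
$$\Big(\frac{j-R}{x}\Big)^{R_1}\Big(\frac{N-j-R}{N-x}\Big)^{R_2}\ge(1-3N^{-1/6})^R\ge\tfrac12 .$$
Given $T_j=x$, the new configuration can be obtained from an ordinary one by deleting $R_1$ random points on the left of $x$ and $R_2$ on the right, and then inserting $u$. With conditional probability at least $\frac12$, none of $T_{j-d},\dots,T_{j+d}$ is deleted.

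Suppose that this happens and that the ordinary configuration is in $\mathcal G_j$. By (b′), these $2d+1$ points keep their values and ranks. Every other $T_i$ is replaced by a number in $[T_{i-R},T_{i+R}]$. Hence, by (d′), $\Omega$ occurs with $\iota=j$, and by (c′) the gap contains $v$. By (b′), the extreme ranks of $u$ differ by at most $w'+6w^{2/3}+R\le w$. Integrating over $x$ and summing over the disjoint cases $j$ proves (3.6).

*Completion of the proof.* Let the $u_i$ be independent and uniform on $[y,y+w']\subset[0,N]$. Apply $\mathcal M$ to the cells of the points $F^{-1}(u_i/N)$, and put $v=NF(\lambda)$. Replacing $u_i$ by an independent copy in the input and using (2.1), we obtain
$$P\{|v-u_i|\le3d\}\le6ed/w'+R^{-2}.$$
Also $\min u-1\le v\le\max u+1$ with probability at least $9/10$. Since $Rd/w'\to0$ as $R\to\infty$, the point $v$ is good with probability at least $\frac12$. When it is good, the right side of (3.5) is at least $(c/w)\,\nu_0[y+K+w,\,y+K+3w]$.

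The indicator of $\{\operatorname{diam}u\le w'\}$ is at least $(1/w')\int1\{u\in[y,y+w']^R\}\,dy$. Summing (3.6) over the $R$-subsets of the sample therefore gives
$$E[\Lambda_\iota;\Omega]\ge c\,\kappa\binom nRN^{-R}(w')^{R-1}\,\frac1w\int_0^{N-w'}\nu_0[y+K+w,\,y+K+3w]\,dy .$$
The support of $\nu_0$ is at distance at least $\sqrt N/2$ from $0$ and $N$. The integral therefore equals $2w$ times the total mass of $\nu_0$. Finally,
$$\kappa\binom nRN^{-R}\ge\frac1{2Rw^R},\qquad(w'/w)^{R-1}\ge e^{-1}.$$
Thus $E[\Lambda_\iota;\Omega]\ge c/(Rw)$. This is (3.4), and Theorem 3 is proved.

**4. A lower bound for the multinomial risk.** We now show that the gain must decrease as a power of $\log^*k$.

THEOREM 4. *If $n\ge2$, $k\ge n^2$ and $m=\log^*k\le n$, then*
$$r_n(\mathfrak F_k)\ge\rho_n-\frac{C}{n\,m^{1/15}}.$$

The a priori measure will use Lemma 2 to hide the behavior of $F$ within short blocks. If the block probabilities were known, the blocks themselves would reveal too much about $F$. We therefore draw these probabilities from a Pólya tree [7]. No Bayes solution is computed. Instead we couple the a posteriori law to the invariant problem and use (1.2) to eliminate the estimator.

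PROOF. We may suppose $m$ large, since otherwise $n$ is bounded. Put $s=\lfloor m/4\rfloor$ and $\epsilon=4^{-s}$. Choose an integer $D\ge1$ so that $b=N2^{-D}$ lies in $[s^{1/5},2s^{1/5})$.

*The a priori measure.* The dyadic intervals of $[0,1)$ of depth $h=0,\dots,D$ will be called *nodes*, and those of depth $D$ *leaves*. Cut each leaf into $\lfloor\sqrt k\rfloor-1$ equal cells. Put
$$\alpha_h=2^{(D-1-h)/4}\quad(0\le h<D),\qquad\alpha_{-1}=0 .$$
Define a random probability measure $\mu$ by the following independent choices. Each node of depth $h<D$ passes a $\mathrm{Beta}(\alpha_h,\alpha_h)$ fraction of its mass to its left half, and the rest to its right half. In each leaf, cells $z_1<\dots<z_{2s}$ are chosen by Lemma 2, and the mass of the leaf is spread uniformly over $z_1,z_3,\dots,z_{2s-1}$. There are enough cells, because the bound in Lemma 2 has $\log^*$ at most $3s<m-1$.

Given $\mu$, let $X=(X_0,\dots,X_n)$ be a sample from $\mu$. Join the ends of $[0,1)$ and cut the resulting circle at $X_0$. The cells, one of them now in two parts, form at most $k$ pieces. Map these affinely, in order, onto the first cells of $\mathfrak F_k$. Then $\mu$ becomes some $F\in\mathfrak F_k$, and $X_1,\dots,X_n$ become a sample from $F$. In the original coordinates, with $\Phi(x)=N\mu[0,x]$,
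$$NF(x)=\Phi(x)-\Phi(X_0)+N\,1\{x<X_0\}.\tag{4.1}$$
It suffices to bound from below the average risk of an estimator $g$ which takes values in $[0,1]$ and may depend on all of $X$.

*Coupling the masses of the leaves.* Draw $X$ from its marginal law. Independently, draw $(T,\iota,\sigma)$ with the law described in Section 1; in this section $T$ is auxiliary and is not computed from $X$. We shall construct $\mu$ from these variables so that it has its a posteriori law given $X$.

Number the points of $X$ from left to right by $t=1,\dots,N$. Let $o$ be the number of $X_0$, and let $q\equiv o+\iota\pmod N$. Give point $t$ the weight $y_t=e_{t-o-1}$, and put $\Psi_t=y_1+\dots+y_t$. Then
$$T_\iota-(\Psi_q-\Psi_o)\ \text{ is a function of }(o,\iota).\tag{4.2}$$

Give the root a *spare weight* of zero, and proceed down the tree. At a node of depth $h<D$ containing $\ell$ points, multiply the weights of its points by an independent variable with law
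$$\mathrm{Beta}(\ell+\alpha_{h-1},\ 2\alpha_h-\alpha_{h-1}),$$
and add the amount removed to its spare weight. Then divide the spare weight between the two halves in an independent $\mathrm{Beta}(\alpha_h,\alpha_h)$ proportion.

Suppose the normalized weights at the node, with the spare weight last, have law $\mathrm{Dirichlet}(1,\dots,1,\alpha_{h-1})$, as they do at the root. The first operation changes the last parameter to $2\alpha_h$. After the second, the share of the left half has law $\mathrm{Beta}(\ell'+\alpha_h,\ell''+\alpha_h)$, where $\ell',\ell''$ are the counts in the halves. This is the required a posteriori law. The normalized weights in the halves are $\mathrm{Dirichlet}(1,\dots,1,\alpha_h)$, independently of each other and of that share.

By induction, the total weight $P$ of each leaf may serve as $N$ times its $\mu$-measure. Since $\alpha_{D-1}=1$, the normalized partial sums $W_1<\dots<W_\ell$ of the point weights in a leaf are uniform order statistics. They are independent from leaf to leaf and of the leaf totals. Let $\Phi_t^\circ$ be the total weight of the leaves to the left of point $t$, plus the final weights of the points up to and including $t$ in its own leaf.

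*Coupling within a leaf.* In a leaf with $1\le\ell\le s$ points, take $s-\ell$ new uniform variables, and let $J_r'$ be $r$ plus the number of them below $W_r$. Then $J'$ is a uniformly distributed $\ell$-subset of $\{1,\dots,s\}$, and
$$E\big(|J_r'-sW_r|\ \big|\ W\big)\le\ell+\sqrt s .\tag{4.3}$$

If a leaf is empty, or if two of its points share a cell, draw its $z$ independently from the a posteriori law. Given the count $\ell$, sharing has probability at most $\min(1,\ell^2/s)\le\ell/\sqrt s$.

Otherwise let $Y$ be the list of occupied cells. A value of $z$ compatible with $Y$ determines an $\ell$-subset $J$ by $Y=(z_{2J_r-1})_r$. Given that there is no sharing, $J$ is uniform, and by Lemma 2 the joint law of $(J,Y)$ is within $\epsilon$ of the product of its marginals. Draw $J$ from its conditional law given $Y$, maximally coupled with $J'$, and then draw $z$ given $(J,Y)$. The probability of $J\ne J'$ is at most $\epsilon$. Conditionally on any value of $J'$, it is therefore at most $2^s\epsilon$. The measure $\mu$ now has its a posteriori law.

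*The point at which $g$ is tested.* If $q$ is the last point of its leaf, or if there is sharing in that leaf, let $x^*$ be the point $q$ itself. Otherwise let $r$ be the rank of $q$ in its leaf, and put
$$\zeta=z_{2J_r}\ \text{ if }\sigma=1,\qquad\zeta=z_{2J_{r+1}-2}\ \text{ if }\sigma=-1 .$$
In both cases $\zeta$ is a cell of mass zero between the $r$th and $(r+1)$st occupied cells.

Let $Q(\cdot\mid Y)$ be the a priori conditional law of $z_{2r}$ given $(z_1,z_3,\dots,z_{2\ell-1})=Y$; where this is undefined, use any law on the cells of the leaf. For fixed $J$ and $\sigma$, Lemma 2 shows that the conditional law of $\zeta$ given $Y$ is within $2\epsilon$ of $Q$ on average over the law of $(z_{2J_r-1})_r$. It is therefore within $3\epsilon$ on average over the marginal law of $Y$. Conditionally on everything but $z$, draw a cell with law $Q$, maximally coupled with $\zeta$, and let $x^*$ be its midpoint.

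By construction, $(X,x^*)$ is conditionally independent of $\sigma$ given $\iota$. Thus (1.2) shows that $\sigma$ times any bounded function of $(X,x^*,\iota)$ has mean zero. In particular $E\sigma g(x^*)=0$. Since $\sup|g-F|\ge\sigma(g(x^*)-F(x^*))$, (4.1) and (1.3) yield
$$N\big(\rho_n-E\sup|g-F|\big)\le E\,\sigma\{\Phi(x^*)-\Phi(X_0)-T_{j^*}\}.\tag{4.4}$$

*Estimation of (4.4).* Let $\chi=1$ if $\sigma=-1$ and $q$ is not last in its leaf, and $\chi=0$ otherwise. By (4.2), the right side of (4.4) is $E\sigma(\Sigma_1+\Sigma_2+\Sigma_3)$, where
$$\Sigma_1=(\Phi_q^\circ-\Psi_q)-(\Phi_o^\circ-\Psi_o),$$
$$\Sigma_2=\Phi_{q+\chi}^\circ-\Phi_q^\circ-e_\iota1\{\sigma=-1\},$$
$$\Sigma_3=(\Phi(x^*)-\Phi_{q+\chi}^\circ)-(\Phi(X_0)-\Phi_o^\circ).$$

Let $I_h$ be the node of depth $h$ containing $q$, and $\ell_h$ its count. The number $o$ is uniform and independent of the counts. Hence $q$ is uniform as well, and $q$ and the counts are jointly independent of $(T,\iota,\sigma)$. In particular,
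$$E\,\ell_h^{-1}\le2^h/N,\qquad P\{q\text{ is last in its leaf}\}\le1/b,\qquad E\,\ell_D^2\le Cb^2 .\tag{4.5}$$
The first two bounds hold because there are $2^h$ nodes of depth $h$. The third follows from
$$E\sum_{\text{leaves }I}\mu(I)^3=4^{-D}\prod_{h<D}\Big(1+\frac3{2\alpha_h+1}\Big)\le C4^{-D}.$$

At $I_h$, the mean fraction of point weight made spare is
$$\beta_h=\frac{2\alpha_h-\alpha_{h-1}}{\ell_h+2\alpha_h}\le\frac{2\alpha_h}{\ell_h}.$$
On average this weight is spread equally over the leaves of $I_h$. Weight made spare at a node not containing $q$ stays on its own side of $q$. Put $\beta_h'=\beta_h\prod_{i<h}(1-\beta_i)$, and let $\theta_h$ be the fraction of the leaves of $I_h$ lying to the left of the leaf of $q$. Averaging over the beta variables turns $\Phi_q^\circ-\Psi_q$ into
$$\sum_{h<D}\beta_h'\sum_{t\in I_h}y_t\,(\theta_h-1\{t\le q\}).$$
Replacing $y_t$ by $y_t-1$ changes this by a function of $(X,\iota)$, which contributes nothing to (4.4). The inner sum is then at most $2\omega_\iota(\ell_h)$ in absolute value. The same argument applies to $o$, with $\omega_0$ in place of $\omega_\iota$. By (2.2), (2.5), (4.5) and Jensen's inequality,
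$$|E\sigma\Sigma_1|\le C\sum_{h<D}\alpha_hE\,\ell_h^{-1/3}\le C\sum_{h<D}\alpha_h(2^h/N)^{1/3}\le Cb^{-1/3}.\tag{4.6}$$

When $\chi=1$, the difference $\Phi_{q+1}^\circ-\Phi_q^\circ$ is the final weight of point $q+1$. Its average over the beta variables is $e_\iota\prod_h(1-\beta_h)$. Since $Ee_\iota\le C$ by (2.5),
$$|E\sigma\Sigma_2|\le C\Big(\frac1b+\sum_{h<D}E\beta_h\Big)\le\frac Cb .\tag{4.7}$$

For $\Sigma_3$, condition on $T,\iota,\sigma,o$, the counts and the beta variables, and let $P$ be the weight of the leaf of $q$. The probability that there is sharing in this leaf, or that either maximal coupling fails, is at most
$$\ell_D/\sqrt s+2^s\epsilon+3\epsilon\le C\ell_D/\sqrt s .$$
In any case $|\Phi(x^*)-\Phi_{q+\chi}^\circ|\le P$. When there is neither sharing nor failure, this difference is at most $P(|J'_{r+\chi}-sW_{r+\chi}|+1)/s$, where $r$ is the rank of $q$ in its leaf. By (4.3), its conditional mean is at most $CP\ell_D/\sqrt s$.

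The average of $P$ over the beta variables is at most
$$\sum_{t\in I_D}y_t+\sum_{h<D}\beta_h2^{h-D}\sum_{t\in I_h}y_t .$$
By (2.5), $\sum_{t\in I_h}y_t$ has mean at most $C\ell_h$ given $\ell_0,\dots,\ell_D$. Hence $E(P\mid\ell_0,\dots,\ell_D)\le C\ell_D$. The leaf of $o$ is treated in the same way. With (4.5) we obtain
$$E|\Sigma_3|\le Cb^2/\sqrt s .\tag{4.8}$$

By (4.6)–(4.8), the right side of (4.4) is at most $C(b^{-1/3}+b^2s^{-1/2})\le Cs^{-1/15}$. This proves Theorem 4.

**5. Consequences for the sample d.f.; relation to earlier results.** Let $S_n$ be the sample d.f., and let $\bar\rho_n=E\sup|S_n-F|$, which is constant over $\mathfrak F_c$. It is remarked in [1] that the method of that paper can yield explicit bounds on the departure of $S_n$ from minimax character. The error term carried there, in (3.9) and for a different weight function, is $n^{-1/9}$. The following corollary shows how far the method can be taken for expected maximum deviation.

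COROLLARY 5. *Under the assumptions of Theorem 3, for $\mathfrak G=\mathfrak F_k$ or $\mathfrak B_k$,*
$$\frac{c}{\sqrt n\,m^{24}}\le\frac{\bar\rho_n}{r_n(\mathfrak G)}-1\le\frac{C\log n}{\sqrt n}.\tag{5.1}$$
*Moreover, throughout $\mathfrak B_k$, the estimator (3.1) has smaller risk than the sample d.f. based on $n+\lfloor c\sqrt n\,m^{-24}\rfloor$ observations.*

PROOF. We have $\rho_n\le\bar\rho_n$, and both are of order $n^{-1/2}$. The left inequality thus follows from Theorem 3. For $n'\ge n$, conditioning on the first $n$ observations gives $\bar\rho_{n'}\ge(n/n')\bar\rho_n$, which yields the last assertion.

By [8], the sums $\Gamma_j$ can be coupled with a Wiener process so that $\Gamma_j-j$ differs from it, for $j\le N$, by a maximum whose mean is at most $C\log N$. The identity following (2.2) then gives a tied-down Wiener process $B$ with
$$E\max_j|T_j-j-\sqrt N\,B(j/N)|\le C\log N .$$
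By symmetry and convexity, as in (7.1) of [1], adding constants to the $B(j/N)$ cannot decrease $E\max_j|B(j/N)|$. Since $M\ge\max_j|\gamma_j-T_j|$, it follows that
$$N\rho_n\ge E\max_j|T_j-j|-C\log N\ge N\bar\rho_n-C\log N .$$
Theorem 4 now gives the right inequality of (5.1), completing the proof.

Since $r_n(\mathfrak F_k)\le r_n(\mathfrak B_k)$ and the latter is nondecreasing in $k$, the left inequality also limits the method for smaller $k$. For fixed $\varepsilon>0$, no a priori measures on $\mathfrak F_k$ can establish Theorem 4 of [1], for $W(r)=r$, with relative error $O(n^{-1/2-\varepsilon})$, unless $k$ is a tower of exponentials whose height is at least a positive power of $n$.

The closest statistical results known to us are those of Yu and Phadia [3], who identify the minimax risk over all of $\mathfrak F_c$, and of Millar [9], who gives first-order results for subclasses. Second-order minimax gains were obtained by Golubev and Levit [10] for quadratic loss under smoothness assumptions; the densities in $\mathfrak B_k$ need have no smoothness. The idea of changing an estimator inside the gaps goes back at least to Read [11] and Brown [12].

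That towers measure the advantage of numerical over ordinal information is known in other problems, from Jakobsen [6], from Bun, Nissim, Stemmer and Vadhan [13], and from Gravin, Sun and Tang [14]. We have taken that idea, together with Lemmas 1 and 2, from this literature. There a tower of height $m$ governs a problem with roughly $m$ points. In (1.1) it governs the risk for samples arbitrarily larger than $m$.

We have not tried to optimize the exponents $24$, $1/15$ and $1/80$. We do not know the correct power of $\log^*k$ in (1.1), and we have not treated the other weight functions of [1].
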